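# A Sharp Threshold for Biconvex Lifting of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Brand train ReLU networks with a penalty that is convex in all hidden activations at once and convex in the weights, but that does not represent the ReLU exactly. We determine how accurate any penalty with these two convexity properties can be. For networks of depth $N$ and width $d$ whose weight rows have $\ell_1$ norm at most $\rho$, there is a threshold at $\rho_d=\sqrt{2/\ln d}$, sharp as $d\to\infty$. Below it, an exact biconvex penalty measures violations of the network equations up to a constant factor at every depth. Above it, the best possible factor grows like $((1+o(1))\rho/\rho_d)^N$, even when every layer is a contraction. In that regime, a Lipschitz penalty makes one network with identically zero output nearly optimal for every dataset.

## 1 Introduction

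Lifted training treats the hidden activations of a deep neural network (DNN) as free variables and replaces the forward equations by a penalty. The Tikhonov penalty of Zhang and Brand [1] is *biconvex*: one convex problem updates the activations of all layers, and another updates the weights. They argue that the first of these problems carries information across the whole depth and so avoids vanishing gradients. To learn sparse networks, they bound the $\ell_1$ norm of each weight row by one.

Their penalty does not vanish on all forward passes. Later formulations repair this defect, but in general they are convex in the activations only layer by layer. It is natural to ask whether accuracy and biconvexity can be had together. The sparse weight set of [1] looks like a favorable case, since every layer is then non-expansive in the sup norm and errors in the forward equations accumulate at most linearly.

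We measure a penalty by its *distortion*: if it accepts every violation of size $\varepsilon$, by what factor can an accepted violation exceed $\varepsilon$? Let $\kappa^*$ be the least distortion of a biconvex penalty when rows have $\ell_1$ norm at most $\rho$.

**Contributions:**

1. We prove that $\kappa^*\ge c\,((1-o(1))\rho/\rho_d)^N$, where $\rho_d=\sqrt{2/\ln d}$, the $o(1)$ refers to $d\to\infty$, and $c>0$ does not depend on $N$. No smoothness or layerwise structure is assumed. For the radius $\rho=1$ of [1], exponential growth already occurs at width 256.
2. We construct an exact biconvex penalty that attains the same base, including its leading constant. Below the threshold its distortion is independent of both depth and width. Penalties of the customary form, which depend only on activations and pre-activations, have base at least $\rho\sqrt{d/32}$.
3. We deduce that above the threshold, an exact biconvex penalty must have an exponentially large Lipschitz constant. Otherwise a fixed network that ignores its input nearly minimizes the lifted objective on every dataset.

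The lower bound writes a large violation in the last layer as an iterated average of tiny violations in an early layer. Each averaging step changes only the activations or only the weights, so a biconvex penalty must accept the former if it accepts the latter. The upper bound charges each neuron for the violations of its predecessors, at a rate that depends on the connecting weights.

### 1.1 Related Work

**(1) Tikhonov vs. Fenchel Penalties:** Auxiliary activations were used for training by Carreira-Perpiñán and Wang [2]. After [1], Gu et al. [3] and Li et al. [4] gave exact penalties that are convex in each layer separately. Wang and Benning [5] developed a Bregman version, and [6] surveys the area. El Ghaoui et al. [7] use Fenchel penalties for models with a row-sum constraint. Proposition 2 shows that the obstruction studied here disappears once the activations may be split into two blocks.

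**(2) Weak Feedback vs. Exactness:** Zach and Estellers [8] observed that Tikhonov-type training favors nearly linear networks. Building on Xie and Seung [9], they weight layer $n$ by $\gamma^n$ and recover the forward pass as $\gamma\to0$. This is the closest earlier treatment of the conflict between joint convexity and accuracy. It concerns a particular energy, and we know of no earlier lower bound over all biconvex penalties. For fixed weights, Lage et al. [10] obtain an exact lifting that is a difference of convex functions.

**(3) Convex vs. Biconvex Hulls:** Barriers for network verification [11] concern convex relaxations of one fixed network. Our obstruction requires the weights to vary. We use the bimartingales of Aumann and Hart [12]. The correspondence between biconvex functions and martingale inequalities is due to Burkholder [13], and our constructions were guided by the classical logarithmic growth of martingale transform constants in $\ell_1^d$ and $\ell_\infty^d$.

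## 2 Biconvex Penalties for Deep Learning

### 2.1 Problem Setup

**Key Notations:** We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$, entrywise for vectors, and $[m]=\{1,\dots,m\}$. The input $u_0=x\in\mathbb R^d$ is fixed. The activations $u=(u_1,\dots,u_N)$ range over $\mathcal U=\mathbb R_+^{Nd}$. The parameters $\theta=(W_n,b_n)_{n\le N}$ range over the set $\Theta_\rho$ where every row of $W_n\in\mathbb R^{d\times d}$ has $\ell_1$ norm at most $\rho$ and $b_n\in[-1,1]^d$.

**Network Architectures:** The pre-activations and the residual are
$$z_n=W_nu_{n-1}+b_n,\qquad r(u,\theta)=\max_n\|u_n-(z_n)_+\|_\infty .$$
Thus $r=0$ exactly when $u$ is the forward pass $u^*(\theta)$. In the architecture of [1], the biases are skip connections from a constant input coordinate.

**Lifted Objective:** A *penalty* is a function $\Phi:\mathcal U\times\Theta_\rho\to[0,\infty]$, which may depend on $x$. For a dataset $\mathcal D$, a loss $\ell\ge0$ and a classifier matrix $V$, the lifted objective after minimization over the activations is
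$$F(V,\theta)=\frac1{|\mathcal D|}\sum_{(x,y)\in\mathcal D}\ \inf_{u\in\mathcal U}\big[\ell(y,Vu_N)+\Phi_x(u,\theta)\big].\tag{1}$$

A penalty is *biconvex* if it is convex in $u$ for each $\theta$ and convex in $\theta$ for each $u$. It is *exact* if its zero set is $\{r=0\}$. It is *local* if it is a function of $(u,z)$ alone. The penalties of [1, 3, 4, 8] are local.

**Definition 1 (Distortion).** A penalty has distortion at most $\kappa$ at tolerance $\varepsilon>0$ if, for some level $\tau$,
$$\{r\le\varepsilon\}\subseteq\{\Phi\le\tau\}\subseteq\{r\le\kappa\varepsilon\}.$$
We let $\kappa^*(N,d,\rho)\ge1$ be the infimum of those $\kappa$ for which every tolerance admits a biconvex penalty of distortion at most $\kappa$.

The penalty may be tuned to the tolerance, and rescaling it has no effect.

For example, the Tikhonov penalty $\sum_n\frac{\gamma_n}2\|u_n-z_n\|_2^2$ has distortion at least $1/\varepsilon$. It charges the same amount for a correct neuron with $(u,z)=(0,-1)$ as for an incorrect one with $(u,z)=(1,0)$.

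### 2.2 ReLU as a Complementarity Condition

For scalars, $u=z_+$ means that $u\ge0$, $u-z\ge0$ and $u(u-z)=0$. We need a version of this familiar complementarity gap that tolerates errors. Fix $\varepsilon>0$ and $0<\eta\le1/20$. With $p=u-\varepsilon$ and $q=u-z-\varepsilon$, define
$$g(u,z)=\frac1{1-2\eta}\Big[(pq)_++\frac{p_-^2+q_-^2}{4\eta}\Big].$$

**Proposition 1.**

1. The function $g$ is convex in each variable, and $g-u(u-z)+2\eta z^2$ is jointly convex.
2. We have $|u-z_+|\le\varepsilon+\sqrt g$.
3. If $|u-z_+|\le\varepsilon$, then $g\le5\varepsilon^2/(2\eta)$.

*Proof.* Since $z=p-q$ and $(pq)_+-pq=p_+q_-+q_+p_-$,
$$(1-2\eta)(g-pq)+\eta z^2=\eta\Big(p_++\frac{q_-}{2\eta}\Big)^2+\eta\Big(q_++\frac{p_-}{2\eta}\Big)^2+\eta(p_-^2+q_-^2).$$
The right side is convex, $pq-u(u-z)$ is affine, and $\eta/(1-2\eta)\le2\eta$. This proves the joint convexity claim, which implies that $g$ is convex in $u$. Convexity in $z$ is immediate from the definition.

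Part 2 follows from $\min\{p,q\}=u-z_+-\varepsilon$ and $g\ge\min\{p,q\}^2$.

In part 3 we have $\min\{p,q\}\in[-2\varepsilon,0]$. Hence $p_-,q_-\le2\varepsilon$ and $(pq)_+=p_-q_-$, so $g\le(4+2/\eta)\varepsilon^2/(1-2\eta)\le5\varepsilon^2/(2\eta)$. ∎

Slightly weaker requirements than biconvexity are easy to meet.

**Proposition 2.** At every tolerance:

1. Some penalty of distortion at most 9 is convex in each of three blocks: the odd layers, the even layers, and $\theta$.
2. If $\rho\le1$, some penalty of distortion at most $2N$ is convex in $u$.

*Proof.* For part 1, take $\max_{n,i}g(u_{n,i},z_{n,i})$ with $\eta=1/20$ and level $50\varepsilon^2$, and apply Proposition 1. For part 2, take $\Phi=\|u-u^*(\theta)\|_\infty$. Non-expansiveness gives $r/2\le\Phi\le Nr$. ∎

### 2.3 A Biconvex Penalty with Small Distortion

For $s\in[\eta/d,\,2/\eta]$ put $\lambda(s)=\sqrt{\ln(eds/\eta)}$. Then $1\le\lambda(s)\le\bar\lambda:=\sqrt{\ln(2ed/\eta^2)}$. For $w\in[\eta/d,2]$ and $t\le1$, define
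$$\psi(w,t)=\max_{\eta/d\le s\le2/\eta}\Big\{w\lambda(s)+\frac{w-st}{2\lambda(s)}\Big\}.\tag{2}$$

**Proposition 3.** The function $\psi$ is jointly convex, increasing in $w$ and decreasing in $t$. The maximizer $s$ in (2) satisfies
$$\psi(w,t)\ge w\lambda(s),\qquad s\max\{t,\eta\}\ge w.$$
If $t\ge\eta$, then $\psi(w,t)\le w\bar\lambda$.

*Proof.* The function is a maximum of linear functions whose coefficients have the stated signs. The derivative in $s$ of the expression in braces is $(w-st)(2\lambda^2-1)/(4s\lambda^3)$. So the maximizer is $s=w/t$ if $t\ge\eta w/2$, and $s=2/\eta$ otherwise. In both cases $w-st\ge0$ and $s\max\{t,\eta\}\ge w$. If $t\ge\eta$, the first case applies and $\psi=w\lambda(s)$. ∎

Set
$$\mu=\frac{1-10\eta}{(1+\eta)\bar\lambda},\qquad \beta=\max\Big\{1,\frac{\rho}{\sqrt2\,\mu}\Big\},\qquad R_n=\frac{3\varepsilon}{\eta}\beta^{n-1}.$$
Starting from $\phi_{0,j}=0$, assign to each neuron the nonnegative charge
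$$\phi_{n,i}=8\eta+\frac{2\,g(u_{n,i},z_{n,i})}{R_n^2}+\mu\sum_{j=1}^d\psi\Big(\frac{|(W_n)_{ij}|}\rho+\frac\eta d,\ 1-\phi_{n-1,j}\Big).\tag{3}$$
Our penalty is
$$\Phi^\varepsilon=\max_{n,i}(\phi_{n,i}-1)_+ .$$
It can be evaluated with $O(Nd^2)$ elementary operations. Theorem 1 shows that it is biconvex and that a small correction makes it exact.

## 3 Block Coordinate Splitting Procedure

### 3.1 Scanners

The lower bound uses random matrices whose product is always zero, although the products of their conditional expectations transmit a signal.

**Definition 2 (Scanner).** A *scanner* of depth $k\ge2$ for $a\in\mathbb R^T$ consists of:

- a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_{T+1}$ on a finite probability space;
- $\mathcal F_{T+1}$-measurable matrices $A_1,\dots,A_k$ whose rows have $\ell_1$ norm at most one, where $A_k$ is a single row;
- deterministic vectors $v_1,\dots,v_T$.

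With $A_i^t=\mathbb E[A_i\mid\mathcal F_t]$, we require
$$A_k^t\cdots A_1^tv_t=a_t\quad(t\le T),\qquad A_k\cdots A_1=0.\tag{4}$$
The *width* is the largest dimension of any $A_i$. The *load* is $\max_j\sum_tv_{t,j}^2$.

A *drive* for the scanner is a finitely valued martingale difference sequence $\sigma_1,\dots,\sigma_T$, independent of $\mathcal F_{T+1}$, such that $\|\sum_{s\le t}\sigma_sv_s\|_\infty\le1$ for all $t$. Its *gain* is
$$G=\tfrac14\,\mathbb E\Big|\sum_t\sigma_ta_t\Big|.$$

### 3.2 Splitting

Fix a scanner of width at most $d$ and a drive with $\Gamma:=\rho^kG\ge1$. Pad with zeros so that $v_t\in\mathbb R^d$, $A_k$ is $1\times d$, and the other matrices are $d\times d$.

Write $N=n_0+Jk$ with $1\le n_0\le k$, so that $J=\lfloor(N-1)/k\rfloor$. For $0\le j\le J$, call layer $n_j=n_0+jk$ *gate $j$*, and put $\alpha_j=\varepsilon\Gamma^j$. The remaining layers above $n_0$ are *relays*. An offset $H>0$, chosen in Lemma 3, will keep the relays in the linear range of the ReLU.

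> **Algorithm 1: Splitting a violation in the last layer**
>
> **Input:** a target $y^\circ\in[0,1]^d$.
>
> **Initialize:** Set all $W_n=0$. At relays set $u_n=b_n=H\mathbf 1$, and set all other biases to zero. Set $u_N=\alpha_Jy^\circ$, set $u_{n_j}=\frac12\alpha_j\mathbf 1$ for $j<J$, and set $u_n=0$ for $1\le n<n_0$.
>
> **For** phases $j=J,\dots,1$:
>
> 1. Put $n=n_{j-1}$ and $y=u_{n_j}/\alpha_j$. Take fresh independent copies of the scanner and the drive. Independently, take signs $\chi_1,\dots,\chi_k$, uniform subject to $\prod_i\chi_i=1$. Write $Z_t=\frac12\alpha_{j-1}\rho^k\sum_{s\le t}\sigma_sa_s$.
> 2. **For** $t=1,\dots,T+1$:
>    - *Weight step.* Reveal $\mathcal F_t$, together with the signs if $t=1$. Set $W_{n+i}=\rho\chi_iA_i^t$ for $1\le i<k$, and $W_{n+k}=\rho\chi_k\,yA_k^t$. Adjust the biases so that no pre-activation changes.
>    - *Activation step, if $t\le T$.* Reveal $\sigma_t$. Add $\frac12\alpha_{j-1}\sigma_tv_t$ to $u_n$, and set $u_{n+k}=y\,\mathbb E[(Z_T)_+\mid\sigma_1,\dots,\sigma_t]$. Then, in increasing order of layers, set the activation of every relay equal to its pre-activation.

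We denote the initial parameters by $\theta^\circ$. They do not depend on $x$ or $y^\circ$.

### 3.3 Demonstration at Width 256

**Proposition 4.** Some scanner of width 256 and depth 258 has a drive of gain greater than $1.2$.

*Proof.* We describe the matrices as a linear network. It has 128 inputs, which are copied through every layer except the last. Let $\xi_1,\dots,\xi_{129}$ be independent and uniform on $[128]$.

For $j\in[129]$, layer $2j-1$ has 128 further neurons, called candidates, and layer $2j$ has one further neuron $B_j$. Candidate $\omega$ copies input $j$ if $\omega=\xi_j$, and copies $B_{j-1}$ otherwise. The neuron $B_j$ copies candidate $\xi_j$. Copying $B_0$ or input 129 means having a zero row. The output is $B_{129}$, which is always zero.

Take $T=128$ and $v_t=e_t$, and let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$. Feed $e_t$ through the matrices $A_i^t$. Then $B_t=1$, and $B_j=\frac{127}{128}B_{j-1}$ for $j>t$. Hence (4) holds with $a_t=(127/128)^{129-t}$. By the AM–GM inequality,
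$$\|a\|_2^2\ge128\,(127/128)^{129}>46.5.$$
Independent uniform signs form a drive. By Lemma 2 below, its gain is at least $\sqrt{46.5/32}>1.2$. ∎

## 4 Distortion Analysis

### 4.1 Preliminaries

**Definition 3 (Bimartingale [12]).** A *bimartingale* is a martingale $P_0,\dots,P_m$ in $\mathcal U\times\Theta_\rho$, on a finite probability space and with $P_0$ deterministic, in which each step changes only $u$ or only $\theta$.

**Lemma 1 ([12]).** If $\Phi$ is biconvex, then $\Phi(P_0)\le\mathbb E\,\Phi(P_m)$.

This is Jensen's inequality applied at each step.

**Lemma 2 (Szarek [14]; Hoeffding [15]).** For independent uniform signs $\chi_t$, a nonzero $a\in\mathbb R^T$ and $B>0$,
$$\mathbb E\Big|\sum_t\chi_ta_t\Big|\ge\frac{\|a\|_2}{\sqrt2},\qquad \Pr\Big(\max_t\Big|\sum_{s\le t}\chi_sa_s\Big|>B\Big)\le2e^{-B^2/(2\|a\|_2^2)}.$$

### 4.2 Theoretical Results

We first verify Algorithm 1 and then construct scanners of large gain.

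**Lemma 3.** There are $C>0$ and $c\in(0,1]$, depending only on the scanner, the drive and $\rho$, with the following property. If $H=C\alpha_J$ and $\alpha_J\le c$, then Algorithm 1 is a bimartingale in $[0,1]^{Nd}\times\Theta_\rho$. Its final point always satisfies
$$W_{n_0}=0,\quad b_{n_0}=0,\quad u_{n_0}\in[0,\varepsilon]^d,\quad u_n=(z_n)_+\ \ (n\ne n_0).\tag{5}$$

*Proof.* **Invariants.** Relays satisfy $u_n=z_n$ throughout. We claim that at the start of phase $j$:

- the layers below $n_j$ are in their initial state, $W_{n_j}=0$, $b_{n_j}=0$, and $u_{n_j}\in[0,\alpha_j]^d$;
- every gate $i>j$ has $u_{n_i}=(z_{n_i})_+$ and $W_{n_i}\cdots W_{n_{i-1}+1}=0$.

This holds for $j=J$. During phase $j$, the zero products keep the pre-activations of all gates $i>j$ fixed. By (4), after activation step $t$ we have $z_{n_j}=yZ_t$. Hence the phase ends with $u_{n_j}=y(Z_T)_+=(z_{n_j})_+$. The last weight step makes $W_{n_j}\cdots W_{n_{j-1}+1}=0$, again by (4). The bound on the drive keeps $u_{n_{j-1}}$ in $[0,\alpha_{j-1}]^d$. This proves the claim for $j-1$, where $j-1=0$ describes the final point.

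**Martingale property.** Each $\chi_i$ has mean zero because $k\ge2$, and $(A_i^t)_t$ is a martingale. So every weight step preserves the conditional mean of the weights. It also preserves that of the biases, since $b_n=z_n-W_nu_{n-1}$ and both $u$ and $z$ are fixed during the step.

In an activation step, the increment of gate $j-1$ has conditional mean zero. The same holds for gate $j$. For $t>1$ this is the tower property. For $t=1$ it follows from
$$\mathbb E(Z_T)_+=\tfrac12\mathbb E|Z_T|=\alpha_{j-1}\rho^kG=\alpha_j.$$
The relay increments are linear in the gate increments, with coefficients known before the step. They too have conditional mean zero.

**Domain.** All weight rows have $\ell_1$ norm at most $\rho$, because $y\in[0,1]^d$. Gate activations are nonnegative. Since $\alpha_j\le\alpha_J$, gate activations and pre-activations are $O(\alpha_J)$, with constants depending only on the scanner, the drive and $\rho$.

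A relay between gates $j-1$ and $j$ changes only when the activation of gate $j-1$ changes. This happens in at most $2T$ steps. Each change is $O(\alpha_J)$ and does not depend on $H$. For large $C$, all relays therefore remain nonnegative, so they satisfy $u_n=(z_n)_+$.

All activations, pre-activations and biases of layers $1,\dots,N$ are now $O(\alpha_J)$. They are at most one in absolute value if $c$ is small. The invariants give (5). ∎

The next lemma is the source of the constant in $\rho_d$. Each additional layer divides the main term of the load by $L/2$, while the width contains the factor $e^L$ only once.

**Lemma 4.** Let $L\ge2$ and let $h\ge0$ be an integer. Every $a\in\mathbb R^T$ has a scanner of depth $h+2$, width at most $2e^L(T+1)^h$, and load at most
$$4\big[(2/L)^h\|a\|_2^2+8^h\|a\|_\infty^2\big].$$

*Proof.* For $a=0$ use zero matrices and vectors. Otherwise we use induction on $h$.

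For $h=0$, let $\xi$ be uniform on $\{1,2\}$ and revealed only at time $T+1$. Let $A_1=e_{3-\xi}\in\mathbb R^{2\times1}$, $A_2=e_\xi^\top$ and $v_t=2a_t$. Then $A_2A_1=0$ and $A_2^tA_1^t=1/2$ for $t\le T$. The load is $4\|a\|_2^2$.

Assume the statement for $h$, and put $k=h+2$.

**Step 1: Decomposing $a$.** Let $Q=2\|a\|_2^2/L$, and define
$$p_1=1,\qquad p_{t+1}=p_t(1+4a_t^2/Q)^{-1/2}\quad(t\le T),\qquad p_{T+2}=0.$$
Then $p_{T+1}\ge\exp(-2\|a\|_2^2/Q)=e^{-L}$. For $s\in[T+1]$ define $a^{(s)}\in\mathbb R^T$ by
$$a^{(s)}_t=a_t\,\frac{p_s+p_{s+1}}{p_t}\quad\text{if }t\le s,\qquad a_t^{(s)}=0\quad\text{if }t>s.$$
A telescoping sum gives
$$\sum_{s=t}^{T+1}\frac{p_s-p_{s+1}}{p_t}\,a_t^{(s)}=a_t.\tag{6}$$
Also $\|a^{(s)}\|_\infty\le2\|a\|_\infty$. With $s'=\min\{s,T\}$,
$$\|a^{(s)}\|_2^2\le p_s^2\sum_{t\le s'}\frac{4a_t^2}{p_t^2}=Qp_s^2\sum_{t\le s'}\big(p_{t+1}^{-2}-p_t^{-2}\big)\le\frac{Qp_s^2}{p_{s'+1}^2}\le Q+4\|a\|_\infty^2.\tag{7}$$

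**Step 2: An elimination process.** Let $M=\lceil(T+1)e^L\rceil$ and $S_1=[M]$. Given $S_1,\dots,S_t$ with $t\le T$, round $|S_t|p_{t+1}/p_t$ at random to an adjacent integer, preserving its mean. Let $S_{t+1}$ be a uniformly random subset of $S_t$ of that size.

Each member of $S_t$ survives with conditional probability $p_{t+1}/p_t$. Each rounding loses at most one element, so always $|S_{T+1}|\ge Mp_{T+1}-T\ge1$.

Let $\tau(\omega)=\max\{t:\omega\in S_t\}$. For $\omega\in S_t$ and $s\ge t$,
$$\Pr\big(\tau(\omega)=s\mid S_1,\dots,S_t\big)=\frac{p_s-p_{s+1}}{p_t}.\tag{8}$$

**Step 3: The new scanner.** By induction, take scanners $(A_i^{(s)},v_t^{(s)})$ for the vectors $a^{(s)}$, independent of each other and of the sets $S_t$. Combine them as follows:

- For $i<k$, the matrix $A_i$ is block diagonal with blocks $A_i^{(s)}$.
- The matrix $A_k$ has $M$ rows. Row $\omega$ equals $A_k^{(\tau(\omega))}$ in block $\tau(\omega)$ and is zero elsewhere.
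- The row $A_{k+1}$ is the uniform probability vector on $S_{T+1}$.
- The vector $v_t$ is the concatenation of the $v_t^{(s)}$.

Let $\mathcal F_t$ be generated by $S_1,\dots,S_t$ and the time-$t$ information of all the smaller scanners.

By independence, block $s$ of row $\omega$ of $A_k^t$ equals $\Pr(\tau(\omega)=s\mid\mathcal F_t)\,\mathbb E[A_k^{(s)}\mid\mathcal F_t]$. By (6) and (8), entry $\omega$ of $A_k^t\cdots A_1^tv_t$ therefore equals $a_t$ for every $\omega\in S_t$. Since $A_{k+1}^t$ is a probability vector supported on $S_t$, the first condition in (4) holds. The second holds because each smaller scanner has zero product.

The width is at most $\max\{2e^L(T+1)^{h+1},M\}=2e^L(T+1)^{h+1}$. The load is the largest of the loads of the smaller scanners. By (7), it is at most
$$4\big[(2/L)^{h+1}\|a\|_2^2+(4+4\cdot8^h)\|a\|_\infty^2\big].$$
Since $4+4\cdot8^h\le8^{h+1}$, the induction is complete. ∎

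**Lemma 5.** Suppose a scanner for $a$ has width at most $d$ and load at most $\Lambda$, where $\Lambda>0$. Then it has a drive of gain at least $\|a\|_2/(16B)$, where $B=\sqrt{2\Lambda\ln(50d)}$.

*Proof.* Take independent uniform signs $\chi_t$. Let $\tau$ be the first $t$ with $\|\sum_{s\le t}\chi_sv_s\|_\infty>B$, or $\infty$ if there is none. Lemma 2 and a union bound give $\Pr(\tau\le T)\le1/25$.

Because $\|v_t\|_\infty\le\sqrt\Lambda\le B$, the sequence $\sigma_t=\chi_t\mathbf 1\{t\le\tau\}/(2B)$ is a drive. By orthogonality,
$$\mathbb E\Big(\sum_{t>\tau}\chi_ta_t\Big)^2=\sum_ta_t^2\Pr(\tau<t)\le\frac{\|a\|_2^2}{25}.$$
Thus $\mathbb E|\sum_{t\le\tau}\chi_ta_t|\ge(1/\sqrt2-1/5)\|a\|_2\ge\|a\|_2/2$, which gives the stated gain. ∎

**Theorem 1 (Upper bound).** For all $N,d,\rho,\varepsilon$ and $0<\eta\le1/20$, there is a finite, continuous, exact, biconvex penalty whose distortion at tolerance $\varepsilon$ is at most
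$$\frac4\eta\,\beta^{N-1},\qquad \beta=\max\Big\{1,\ \rho\,\frac{1+\eta}{1-10\eta}\sqrt{\tfrac12\ln(2ed/\eta^2)}\Big\}.$$

*Proof.* For a fixed neuron $(n,i)$, write $w_j=|(W_n)_{ij}|/\rho+\eta/d$. Then $\sum_jw_j\le1+\eta$.

**1. Convexity in $\theta$.** For fixed $u$, the pre-activation $z_{n,i}$ is affine in $\theta$, and each $w_j$ is convex. Propositions 1 and 3 show by induction on $n$ that every $\phi_{n,i}$ is convex in $\theta$.

**2. Convexity in $u$.** Fix $\theta$ and a point $\bar u$. Put $\Delta=u-\bar u$, with $\Delta_0=0$. For a quadratic form $\mathcal Q$, write $f\succeq\mathcal Q$ if some vector $\zeta$ satisfies
$$f(u)\ge f(\bar u)+\langle\zeta,\Delta\rangle+\mathcal Q(\Delta)\quad\text{for all }u.$$
We prove by induction on $n$ that
$$\phi_{n,i}\succeq\frac2{R_n^2}\max\{1-\phi_{n,i}(\bar u),\eta\}\,\Delta_{n,i}^2.\tag{9}$$
Since $\bar u$ is arbitrary, this implies convexity. The case $n=0$ is trivial.

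Let $s_j$ be the maximizer in the $j$th term of (3) at $\bar u$. Put
$$\lambda_j=\lambda(s_j),\qquad m=\mu\sum_jw_j\lambda_j,\qquad D=\sum_j(W_n)_{ij}\Delta_{n-1,j}.$$
Thus $D$ is the change in $z_{n,i}$. Freezing $s_j$ in (2) shows that the change in the $j$th value of $\psi$ is at least
$$\frac{s_j}{2\lambda_j}\big(\phi_{n-1,j}(u)-\phi_{n-1,j}(\bar u)\big).$$
The induction hypothesis and Proposition 3 now give the first relation below. The next two follow from Cauchy–Schwarz and from $R_n\ge\rho R_{n-1}/(\sqrt2\mu)$:
$$\mu\sum_j\psi(w_j,1-\phi_{n-1,j})\ \succeq\ \frac\mu{R_{n-1}^2}\sum_j\frac{w_j}{\lambda_j}\Delta_{n-1,j}^2\ \ge\ \frac{\mu^2D^2}{\rho^2R_{n-1}^2\,m}\ \ge\ \frac{D^2}{2mR_n^2}.$$
By Proposition 1,
$$g(u_{n,i},z_{n,i})\succeq\Delta_{n,i}(\Delta_{n,i}-D)-2\eta D^2.$$

Let $m'=m+8\eta$. Proposition 3 gives $m'\le\phi_{n,i}(\bar u)$, and the choice of $\mu$ gives $m'\le1-2\eta$. In particular, $\frac1{2m}-\frac1{2m'}=\frac{4\eta}{mm'}\ge4\eta$. Adding the two contributions in (3), we obtain
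$$R_n^2\phi_{n,i}\ \succeq\ 2\Delta_{n,i}^2-2\Delta_{n,i}D+\frac{D^2}{2m'}\ =\ 2(1-m')\Delta_{n,i}^2+\frac{(D-2m'\Delta_{n,i})^2}{2m'}.$$
Since $1-m'\ge\max\{1-\phi_{n,i}(\bar u),\eta\}$, this proves (9). Hence $\Phi^\varepsilon$ is biconvex.

**3. Distortion.** Suppose $r\le\varepsilon$. Proposition 1 gives $2g/R_n^2\le\eta$ at every neuron. By induction and Proposition 3,
$$\phi_{n,i}\le8\eta+\eta+\mu(1+\eta)\bar\lambda=1-\eta.$$
So $\Phi^\varepsilon=0$.

Conversely, if $\Phi^\varepsilon\le1$, then $g\le R_n^2$ at every neuron of layer $n$. Proposition 1 gives $r\le\varepsilon+R_N\le(4/\eta)\beta^{N-1}\varepsilon$.

**4. Exactness.** For $l\ge1$, choose $c_l>0$ so that $c_l\Phi^{\varepsilon/2^l}\le2^{-l}$ on the compact set $\{r\le\varepsilon\}\cup\{\|u\|_\infty\le l\}$. The series
$$\Phi=\Phi^\varepsilon+\sum_{l\ge1}c_l\Phi^{\varepsilon/2^l}$$
converges locally uniformly, so $\Phi$ is continuous and biconvex. By part 3 it vanishes exactly where $r=0$. Finally, $\{r\le\varepsilon\}\subseteq\{\Phi\le1\}\subseteq\{\Phi^\varepsilon\le1\}$. ∎

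**Theorem 2 (Sharp threshold).** Let $\rho_d=\sqrt{2/\ln d}$. For every $\delta\in(0,1)$ there are $d_0$ and $C_\delta$ with the following property. For all $d\ge d_0$ and $\rho>0$, there is $c'>0$ such that for all $N$,
$$c'\max\Big\{1,(1-\delta)\frac\rho{\rho_d}\Big\}^N\ \le\ \kappa^*(N,d,\rho)\ \le\ C_\delta\max\Big\{1,(1+\delta)\frac\rho{\rho_d}\Big\}^N.$$
Moreover, $\kappa^*(N,d,1)\ge1.2^{\lfloor(N-1)/258\rfloor}$ for every $d\ge256$.

*Proof.* For the upper bound, fix $\eta\le1/20$ with $(1+\eta)/(1-10\eta)<1+\delta$, and apply Theorem 1 with $d$ large.

For the lower bounds, take a scanner of width at most $d$ and a drive with $\Gamma=\rho^kG\ge1$. Run Algorithm 1 with $y^\circ=\mathbf 1$ and any $\varepsilon\le c\,\Gamma^{-J}$. By (5), every final point has $r\le\varepsilon$. By Lemma 1, a sublevel set of a biconvex penalty that contains all final points also contains the initial point. That point has $z_N=0$ and $u_N=\varepsilon\Gamma^J\mathbf 1$. Therefore
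$$\kappa^*(N,d,\rho)\ge(\rho^kG)^{\lfloor(N-1)/k\rfloor}.\tag{10}$$
The bound is trivially true when $\Gamma<1$. Proposition 4 now gives the last assertion.

For large $d$, choose
$$h=\lfloor(\ln d)^{1/3}\rfloor,\qquad L=\lfloor\ln d-(\ln d)^{3/4}\rfloor,\qquad T=(4L)^h,$$
and apply Lemma 4 to $a=\mathbf 1\in\mathbb R^T$. The logarithm of the width is at most $L+O((\ln d)^{2/3}\ln\ln d)$, which is below $\ln d$. The load is at most $8^{h+1}$. Lemma 5 supplies a drive with
$$G\ge\frac{(L/2)^{h/2}}{64\sqrt{\ln(50d)}}.$$
As $k=h+2$, this gives $\frac1k\ln G\ge\frac12\ln(L/2)-O((\ln\ln d)/h)$. Hence $G^{1/k}\ge(1-\delta)/\rho_d$ for all large $d$. Insert this in (10) and use $k\lfloor(N-1)/k\rfloor\ge N-k$. ∎

The direct dependence of (3) on the weights is necessary for reaching this threshold.

**Corollary 1 (Local penalties).** At all sufficiently small tolerances, every local biconvex penalty has distortion at least $(\rho\sqrt{d/32})^{N-1}$.

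*Proof.* We may assume that the base exceeds one. A weight step preserves $u$ and $z$, so it preserves the value of a local penalty whether or not it is a martingale step. We can therefore run Algorithm 1 with
$$k=1,\quad T=d,\quad v_t=e_t,\quad a_t=1,\quad A_1^t=e_t^\top\ \ (t\le d),\quad A_1^{d+1}=0.$$
The proof of Lemma 3 applies unchanged except for the martingale property of weight steps, and Jensen's inequality is needed only at activation steps. Independent signs form a drive with $G\ge\sqrt{d/32}$ by Lemma 2. The argument for (10) gives the claim. ∎

For the width $d=784$ and radius $\rho=1$ used in [1], this bound is at least $4.9^{N-1}$.

**Corollary 2 (Collapse of lifted training).** Suppose that $\rho=1$ and $d\ge256$, or that $d\ge d_0$ and $(1-\delta)\rho>\rho_d$ as in Theorem 2. There are $\Gamma>1$, an integer $k$ and a matrix $V^\circ$, all independent of $N$, such that for each $N$ some $\theta^\circ\in\Theta_\rho$ has the following properties.

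1. The network $\theta^\circ$ outputs zero on every input.
2. Let each $\Phi_x$ be biconvex and vanish on forward passes. On $\{\|u\|_\infty\le1\}$, let it be $K$-Lipschitz in the biases for the sup norm. Let $\ell(y,y)=0$ for all $y$. Then for every dataset with labels in $[0,1]^d$, the objective (1) satisfies
$$0\le\inf F\le F(V^\circ,\theta^\circ)\le K\,\Gamma^{-\lfloor(N-1)/k\rfloor}.$$

*Proof.* Use the scanner and drive from the proof of Theorem 2, for which $\Gamma>1$. With $c$ from Lemma 3, take $\varepsilon=c\,\Gamma^{-J}$ and $V^\circ=c^{-1}I$. Let $\theta^\circ$ be the initial parameters of Algorithm 1. They have $W_N=0$ and $b_N=0$, which proves part 1.

For a sample $(x,y)$, run the algorithm with $y^\circ=y$. The initial point has $V^\circ u_N=y$, so its loss is zero. By (5), every final point becomes a forward pass when $b_{n_0}$ is changed from $0$ to $u_{n_0}$. Its penalty is therefore at most $K\varepsilon$. Lemma 1 gives the same bound at the initial point. Average over the dataset and use $c\le1$. ∎

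## 5 Conclusion

The biconvex structure of [1] is compatible with distortion bounded in depth up to row norm $(1+o(1))\sqrt{2/\ln d}$. Beyond that radius the distortion is exponential in depth, and our upper and lower bounds agree asymptotically on its base. Splitting the activations into odd and even layers removes the obstruction.

The lower bound concerns liftings whose auxiliary variables are the activations, as in [1]. Its sharp form requires large width, and the exponent proved at width 256 is small. The upper bound controls distortion only: our penalty is nonsmooth, and we have not bounded its condition number or the running time of block coordinate descent on it.
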